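# Priced Learning from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priced learner pays $1/(f(x)+1)$ whenever a datum $x$ makes it change its memory. We study such learners in distribution-free PAC learning of binary concepts over a countable domain, from independent noise-free examples. The main result converts rarely updating PAC learners into online learners. If a learner reaches error $\varepsilon<2^{-32u}$ with probability $7/8$ from $n$ examples, using at most $u\ge1$ updates in expectation, then a black-box simulation of it makes only $(n+1)^{O(u)}$ mistakes on adversarially ordered data. For fixed confidence, the number of updates needed for error $\varepsilon$ is bounded if the Littlestone dimension is finite, and is $\Theta(\log(1/\varepsilon))$ for every other class of finite VC dimension. We also determine all inclusions between the criteria given by different price functions. In particular, all classes of finite VC dimension are learnable at an expected cost independent of accuracy and confidence iff some multiple of $f+1$ satisfies Kraft's inequality.

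## 1 Introduction

Jain, Ma and Stephan [14] proposed to measure the use of memory by charging a learner for each update. An update on the datum $x$ costs $1/(f(x)+1)$, where $f$ is the price function, and the total cost must be finite. In Gold's model [12], constant prices give iterative learning and summable prices give set-driven learning. Two questions underlie this proposal. What does a learner lose if it may hardly ever write to its memory? And how cheap must writing be before nothing is lost?

The present work answers both questions when the data are random labelled examples, as in Valiant's model [20]. Consider first the thresholds $\{0,1,\ldots,c-1\}$. A learner can keep the largest positive example seen so far. It then stores only one example, but may overwrite it about $\log(1/\varepsilon)$ times before the error drops to $\varepsilon$. On a finite domain one update suffices, since the learner can give large examples an overwhelming priority and wait. So random data do help, and it is not clear whether some better rule works on the infinite domain. We show that none does, whatever the sample size and the size of the memory.

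The reason is a general conversion, Theorem 9. A PAC learner with $n$ examples, $u$ expected updates, error below $2^{-32u}$ and confidence $7/8$ can be turned into an online learner with $(n+1)^{O(u)}$ mistakes. The online learner simply runs the given learner on suitably sampled earlier counterexamples. For constant $u$ the conversion therefore preserves polynomial time. Proposition 10 shows that the exponent has the right order when learners may consult a clock for free.

Theorem 11 derives a gap for the learnable classes. The number of updates is bounded for classes of finite Littlestone dimension and is $\Theta(\log(1/\varepsilon))$ for all others. For half-spaces in dimension $d$ it is $\Theta(d\log(1/\varepsilon))$, by Theorem 12.

Section 6 treats general prices. Here a class is priced learnable if the expected cost stays bounded as accuracy and confidence increase. Theorem 17 shows that all classes of finite VC dimension are priced learnable iff $\sum_x2^{-\lambda(f(x)+1)}\le1$ for some $\lambda>0$. Thus a price inversely proportional to the length of the datum is affordable, although such prices are far from summable. Theorem 18 determines when one price function permits learning every class that another does. Section 7 deals with learners that must succeed for a whole class of price functions.

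The upper bounds for constant prices are essentially known. They come from mistake-bounded learning [3, 17] and from boosting by filtering [11]. The contribution for constant prices is the converse. Its closest relative is the theorem of Alon, Livni, Malliaris and Moran [2] that private learning implies finite Littlestone dimension. That proof uses Ramsey's theorem and gives a bound of tower type. Gonen, Hazan and Moran [13] gave an efficient conversion for pure private learners with very small samples. Bun [6] showed that, if one-way functions exist, there is none for polynomial samples.

Jayaram, Woodruff and Zhou [15] count state changes of streaming algorithms for frequency moments. Sample compression and space-bounded learning [10, 18] restrict how much is stored, which is a different resource, as thresholds show. Kleinberg, Mehrotra, Saberi and Velegkas [16] study bounded memory on adversarial enumerations. Abernethy, Chen, Ho and Waggoner [1] study learners that buy their data from a fixed budget.

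## 2 Notations and Preliminaries

We write $\mathbb N=\{0,1,2,\ldots\}$ and use $\log$ for the logarithm to base 2. Binary strings of equal length are ordered lexicographically and identified with the numbers they represent. We refer to [7] for mutual information, its chain rule and Pinsker's inequality.

The domain $X$ is countable, and it is $\mathbb N$ whenever prices are involved. A *class* is a nonempty set $\mathcal H\subseteq\{0,1\}^X$. An *example* is a pair $z=(x,y)\in X\times\{0,1\}$. For a distribution $D$ on examples, let $\mathrm{err}_D(h)=D\{(x,y):h(x)\ne y\}$. The distribution is *realisable* if some $h\in\mathcal H$ has error 0. A sequence of examples is realisable if some $h\in\mathcal H$ agrees with all of them. A distribution is *on* $S\subseteq X$ if it is concentrated on $S\times\{0,1\}$.

For $V\subseteq\{0,1\}^X$, let $V_{x,y}=\{h\in V:h(x)=y\}$. A finite set $A$ is *shattered* by $V$ if every map from $A$ to $\{0,1\}$ extends to a member of $V$. The VC dimension $\mathrm{VC}(\mathcal H)$ is the supremum of the sizes of the sets shattered by $\mathcal H$.

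An *online predictor* receives the points of a realisable sequence one at a time, and predicts each label before seeing it. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ equals the least worst-case number of mistakes of a deterministic online predictor, and is infinite if no finite bound exists [17]. The following facts are standard.

**Lemma 1 (Blumer, Ehrenfeucht, Haussler and Warmuth [5]; Littlestone [17]).**

(a) *There is a positive integer $c_0$ with the following property. If $d\ge1$ and $\mathrm{VC}(\mathcal H)\le d$, then any rule that picks a member of $\mathcal H$ consistent with $c_0d$ independent examples from a realisable distribution has expected error at most $1/8$.*

(b) *If $\mathrm{VC}(\mathcal H)=\infty$, then no algorithm using a fixed number of examples reaches error at most $1/4$ with probability at least $1/2$ on all realisable distributions.*

(c) *If $\mathrm{Ldim}(\mathcal H)$ is finite, then this mistake bound is attained by a predictor that remembers only the examples on which it erred.*

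## 3 Models of Learning

**Definition 2 (Based on Jain, Ma and Stephan [14]).**

(a) A *learner* $\mathbf M$ has a countable set of memory states and an initial state $s_0$. Each state carries a hypothesis in $\{0,1\}^X$. The state $s_t$ is obtained from $s_{t-1}$, the $t$-th example and fresh randomness, by a rule that does not depend on $t$.

(b) A *clocked learner* first draws a random seed $\omega$, independently of the data. Its transition $s_t=\mathbf M(\omega,t,s_{t-1},z)$ and the hypothesis attached to $s_t$ may both depend on $\omega$ and $t$.

(c) The learner *updates* at step $t$ if $s_t\ne s_{t-1}$. To *skip* step $t$ means to put $s_t=s_{t-1}$ without reading an example.

Every learner is a clocked learner, whose seed consists of all its random choices. We prove the lower bounds for clocked learners. Apart from Proposition 10, the upper bounds use no clock. Learners and price functions are not required to be computable.

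**Definition 3.** Let $f:\mathbb N\to\mathbb N$ be a price function.

(a) $\mathbf M$ *$(\varepsilon,\delta,n)$-learns* $\mathcal H$ if, for every realisable $D$ and every $m\ge n$, its hypothesis after $m$ independent examples from $D$ has error at most $\varepsilon$ with probability at least $1-\delta$. It *$(\varepsilon,\delta)$-learns* $\mathcal H$ if this holds for some $n$. Learning *on* $S$ means that only distributions on $S$ are considered.

(b) The *cost* of a run is the sum of $1/(f(x)+1)$ over all steps with an update, where $(x,y)$ is the example read at that step.

(c) $\mathcal H\in\mathbf{Priced}_f\mathbf{PAC}$ if there is a number $B$ such that, for all $\varepsilon,\delta\in(0,1)$, some learner $(\varepsilon,\delta)$-learns $\mathcal H$ with expected cost at most $B$ on every realisable distribution.

For fixed $\varepsilon$ and $\delta$, finite cost is no restriction, because a learner can store a sample and stop. This is why (c) asks for one bound for all $\varepsilon$ and $\delta$. Here to *stop* means to enter a state that is never left.

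Different parts of the domain can be learnt separately.

**Lemma 4.** *Let $S_0,S_1$ be disjoint. Suppose that, for $i=0,1$, a learner $\mathbf M_i$ $(\varepsilon,\delta,n)$-learns $\mathcal H$ on $S_i$ with expected cost at most $B_i$. Then some learner $(2\varepsilon,4\delta,\lceil n/(\varepsilon\delta)\rceil)$-learns $\mathcal H$ on $S_0\cup S_1$ with expected cost at most $B_0+B_1$.*

**Proof.** Pass the examples in $S_i$ to $\mathbf M_i$, and use its hypothesis on $S_i$. The learner $\mathbf M_i$ sees independent examples from the conditional distribution on $S_i$, or none if $S_i$ has probability 0. This gives the cost bound.

A part of probability at most $\varepsilon$ contributes at most $\varepsilon$ to the error. By Markov's inequality, any other part has received $n$ examples after $\lceil n/(\varepsilon\delta)\rceil$ steps, except with probability $\delta$. Conditionally on having received any given number $m\ge n$ of examples, it contributes at most $\varepsilon$, again except with probability $\delta$. □

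The next lemma puts two known algorithms into the present model.

**Lemma 5 (Based on Angluin [3], Littlestone [17] and Freund [11]).**

(a) *If $\mathrm{Ldim}(\mathcal H)=L<\infty$, then some learner $(\varepsilon,\delta)$-learns $\mathcal H$ with at most $L+1$ updates.*

(b) *If $d\ge1$ and $\mathrm{VC}(\mathcal H)\le d$, then some learner $(\varepsilon,\delta)$-learns $\mathcal H$ with at most $c_0d\lceil4\log(2/(\varepsilon\delta))\rceil$ updates. Its sample size is polynomial in $d$, $1/\varepsilon$ and $1/\delta$.*

**Proof.** (a) Run the predictor of Lemma 1(c). On each correctly classified example, stop with probability $\rho=\varepsilon\delta/(2L+2)$. At most $L+1$ hypotheses occur. One whose error exceeds $\varepsilon$ becomes final with conditional probability at most $\rho/\varepsilon$. So the final error exceeds $\varepsilon$ with probability at most $\delta/2$. The expected stopping time is at most $(L+1)/\rho$, and Markov's inequality gives a suitable $n$.

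(b) Use $T=\lceil4\log(2/(\varepsilon\delta))\rceil$ rounds. Let $N(z)$ be the number of concepts chosen so far that misclassify $z$. In each round, store an incoming example $z$ with probability $2^{N(z)-T}$, until $c_0d$ examples have been stored. Then choose a concept consistent with them. After $T$ rounds, stop with the majority vote of the chosen concepts.

The examples stored in a round are independent, with distribution proportional to $2^{N(z)}D(z)$. If the chosen concept has error $\xi$ under this distribution, then $\sum_zD(z)2^{N(z)}$ is multiplied by $1+\xi$. By Lemma 1(a), the final value of this sum has expectation at most $(9/8)^T$. Thus the vote has expected error at most
$$(9/8)^T2^{-T/2}\le2^{-T/4}\le\varepsilon\delta/2 .$$
The expected stopping time is at most $c_0dT2^T$. Two applications of Markov's inequality finish the proof. □

## 4 Priced Learning and Mistake Bounds

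This section converts a learner with few updates into an online predictor. From a long list of examples we select a random sublist, in such a way that the learner is unlikely ever to update on its last member. The learner must nevertheless classify that member correctly. Its label can therefore be predicted from the earlier members.

**Definition 6.** Fix $R\ge1$. A *ladder of rank $k$* is a random map $\Gamma:\{0,1\}^k\to\{0,1\}^{kR}$, defined recursively. For $k=0$ it maps the empty string to itself. For $k\ge1$, choose $r\in\{1,\ldots,R\}$ uniformly. Then choose, independently, uniform strings $w\in\{0,1\}^{r-1}$ and $v_0,v_1\in\{0,1\}^{R-r}$, and ladders $\Gamma_0,\Gamma_1$ of rank $k-1$. Put
$$\Gamma(0j)=w\,0\,v_0\,\Gamma_0(j),\qquad \Gamma(1j)=w\,1\,v_1\,\Gamma_1(j).$$

Every ladder is strictly increasing. The random choice of $r$ hides the place where its two halves separate. Choosing a scale at random, so that neighbouring blocks look alike, is an idea found in Drucker [8] and in Feige, Koren and Tennenholtz [9].

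Fix a clocked learner $\mathbf M$, positive integers $n,K,R$, and examples $z_a=(x_a,y_a)$ for $0\le a<2^{KR}$. The *ladder experiment* draws a ladder $\Gamma$ of rank $K$ and independent uniform strings $j_1,\ldots,j_n\in\{0,1\}^K$. At step $t$ it presents $z_{\Gamma(j_t)}$ to $\mathbf M$. We use the following notation.

- $\theta=\Gamma(1^K)$ is the largest value of the ladder.
- $U$ is the number of updates in the $n$ steps.
- $E$ is the event that $\mathbf M$ updates at some step with $j_t=1^K$.
- $h^*$ is the hypothesis after $n$ steps of a second run, with the same seed and examples, in which all steps with $j_t=1^K$ are skipped.

The second run reads only examples $z_a$ with $a<\theta$. If $E$ does not occur, the two runs coincide.

**Lemma 7.** *For every clocked learner and every list of examples,*
$$\Pr[E]\le\frac{2\,\mathbb E[U]}{K}+4\sqrt{\frac{\ln(n+1)}{R}} .$$

**Proof.** Let $\gamma=2\sqrt{\ln(n+1)/R}$. For $1\le i\le K$ and $b\in\{0,1\}$, let $E_i^b$ be the following event: $\mathbf M$ updates at some step for which $j_t$ begins with $1^{i-1}$, and at the first such step the $i$-th bit of $j_t$ is $b$. Then $E\subseteq E_i^0\cup E_i^1$ for every $i$. The event $E_i^0$ entails an update at a step where $j_t$ begins with $1^{i-1}0$, and these steps are distinct for distinct $i$. Hence $\sum_i\Pr[E_i^0]\le\mathbb E[U]$. It suffices to prove
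$$\Pr[E_i^1]\le\Pr[E_i^0]+2\gamma . \tag{1}$$
Indeed, (1) gives $\Pr[E]\le2\Pr[E_i^0]+2\gamma$, and averaging over $i$ gives the lemma.

Fix $i$, and let $I$ be the set of steps for which $j_t$ begins with $1^{i-1}$. For $t\in I$ we may generate $j_t$ as
$$j_t=1^{i-1}\,(b_t\oplus\beta)\,j'_t .$$
Here the $b_t$ and the one common bit $\beta$ are independent fair bits, the $j'_t$ are independent uniform strings of length $K-i$, and $\oplus$ is addition modulo 2. Let $I_b=\{t\in I:b_t=b\}$.

Condition on the seed $\omega$, the set $I$, the strings $j_t$ for $t\notin I$, and all $b_t$ and $j'_t$. Condition also on all choices in the construction of $\Gamma$, except those of the ladder of rank $K-i+1$ reached by the prefix $1^{i-1}$. This fixes the examples at all steps outside $I$. It also fixes a string $\alpha$ such that
$$\Gamma(1^{i-1}\,b\,j)=\alpha\,w\,b\,v_b\,\Gamma_b(j).$$
Only $\beta$ and the choices $r,w,v_0,v_1,\Gamma_0,\Gamma_1$ of Definition 6 remain random. We prove (1) under this conditioning.

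Let $\tilde s_0,\ldots,\tilde s_n$ be the states of the run in which all steps in $I$ are skipped. They are now fixed, and so are the sets
$$A_t=\{z:\mathbf M(\omega,t,\tilde s_{t-1},z)\ne\tilde s_{t-1}\}.$$
The actual run agrees with this run until its first update at a step in $I$. That update therefore occurs at the least $t\in I$ whose example belongs to $A_t$, and does not occur if there is no such $t$.

For $v\in\{0,1\}^R$ and a ladder $\Gamma'$ of rank $K-i$, define a pair $Y(v,\Gamma')$ by its components
$$Y(v,\Gamma')[b]=\min\{t\in I_b:z_{\alpha v\Gamma'(j'_t)}\in A_t\},\qquad b=0,1,$$
where $\min\emptyset=\infty$. This pair has at most $(n+1)^2$ possible values. Put $Y_0=Y(w0v_0,\Gamma_0)$ and $Y_1=Y(w1v_1,\Gamma_1)$. The steps in $I$ at which the $i$-th bit of $j_t$ is 0 form the set $I_\beta$. Therefore
$$E_i^0=\{Y_0[\beta]<Y_1[1-\beta]\},\qquad E_i^1=\{Y_1[1-\beta]<Y_0[\beta]\}.$$

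Given $r$ and $w$, the variables $Y_0,Y_1,\beta$ are independent. Let $\Delta(r,w)$ be the total variation distance between the conditional distributions of $Y_0$ and $Y_1$. If $Y_1$ is replaced by an independent copy of $Y_0$, then the two displayed events are equally likely, as one sees by exchanging the pairs and flipping $\beta$. The replacement changes each probability by at most $\Delta(r,w)$. So (1) follows once we show $\mathbb E[\Delta(r,w)]\le\gamma$.

Let $W=W_1\ldots W_R$ be uniform, let $\Gamma'$ be an independent ladder of rank $K-i$, and put $Y=Y(W,\Gamma')$. The distribution of $Y$ given $W_1\ldots W_r=wb$ is that of $Y_b$ given $r,w$. For $b=0,1$, each of these two distributions is at distance $\Delta(r,w)/2$ from their average. With information measured in nats, Pinsker's inequality gives
$$\mathrm I(Y;W_r\mid W_1\ldots W_{r-1}=w)\ge\Delta(r,w)^2/2 .$$
Average over $w$ and sum over $r$. By the chain rule,
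$$\frac R2\,\mathbb E[\Delta(r,w)^2]\le\mathrm I(Y;W)\le2\ln(n+1).$$
Hence $\mathbb E[\Delta(r,w)]\le\gamma$ by the Cauchy–Schwarz inequality. □

**Lemma 8.** *Suppose a clocked learner $\mathbf M$ $(\varepsilon,\delta,n)$-learns $\mathcal H$. Suppose also that, on every finitely supported realisable distribution, it makes at most $u$ updates in expectation during the first $n$ steps. Let $K,R$ be positive integers with $\varepsilon<2^{-K}$, and put*
$$\kappa=\delta+\frac{2u}K+4\sqrt{\frac{\ln(n+1)}R}.$$

(a) *For every realisable list, the ladder experiment satisfies $\Pr[h^*(x_\theta)\ne y_\theta]\le\kappa$.*

(b) *If $\kappa<1/2$, then $\mathrm{Ldim}(\mathcal H)<2^{KR}$.*

**Proof.** (a) Given $\Gamma$, the examples are independent draws from a finitely supported realisable distribution. It gives $z_\theta$ probability at least $2^{-K}>\varepsilon$. So $\mathbb E[U]\le u$, and the hypothesis of $\mathbf M$ after $n$ steps misclassifies $z_\theta$ with probability at most $\delta$. Outside $E$ this hypothesis is $h^*$. Now apply Lemma 7.

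(b) We describe an online predictor. It keeps the list $\sigma=(z_0,\ldots,z_{m-1})$ of the examples on which it has erred. Given $x$, it forms
$$p_\sigma(x)=\Pr[h^*(x)=1\mid\theta=m].$$
This is determined by $\sigma$, because $h^*$ uses only positions below $\theta$. If $\Pr[\theta=m]=0$, put $p_\sigma(x)=0$. The prediction is 1 iff $p_\sigma(x)\ge1/2$.

Suppose the predictor makes $2^{KR}$ mistakes on a realisable sequence. Consider the ladder experiment for the resulting list. For every possible value $m$ of $\theta$, the example $z_m$ was mispredicted, so $\Pr[h^*(x_m)\ne y_m\mid\theta=m]\ge1/2$. Averaging over $m$ contradicts (a). □

Estimating $p_\sigma(x)$ by simulation gives the main theorem.

**Theorem 9.** *Let $u\ge1$ and $\varepsilon<2^{-32u}$. Suppose a clocked learner $\mathbf M$ $(\varepsilon,1/8,n)$-learns $\mathcal H$, with at most $u$ expected updates during the first $n$ steps on every realisable distribution. Put*
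$$L=2^{\lfloor32u\rfloor\cdot\lceil4096\ln(n+1)\rceil}=(n+1)^{O(u)} .$$

(a) *$\mathrm{Ldim}(\mathcal H)<L$.*

(b) *For every $\eta\in(0,1)$ there is a randomised online predictor that, with probability at least $1-\eta$, makes fewer than $L$ mistakes on a realisable sequence, even an adaptively chosen one. Its $t$-th prediction is a majority vote over $O(\log(2t/\eta))$ runs of $\mathbf M$ of length $n$. These runs read only earlier counterexamples, whose positions are sampled in time polynomial in $n$ and $2^u$. The predictor needs no other access to $\mathcal H$.*

**Proof.** Take $K=\lfloor32u\rfloor$ and $R=\lceil4096\ln(n+1)\rceil$. Then $\varepsilon<2^{-K}$ and $\kappa\le1/8+2/31+1/16<1/3$. Part (a) follows from Lemma 8(b).

For (b), we first explain how to sample $\Gamma$ conditionally on $\theta=m$. Split $m$ into $K$ blocks of $R$ bits. The blocks of $\theta$ are independent, and each has the form $w1v_1$. If a block of $m$ consists of zeros, then $\Pr[\theta=m]=0$ and we predict 0. Otherwise, given a block, the corresponding $r$ is uniform among the positions of its ones, since each such $r$ produces the block with probability $2^{-(R-1)}$. The block and $r$ determine $w$ and $v_1$. The corresponding $v_0$ and $\Gamma_0$ are unaffected by the conditioning. So $\Gamma$ can be sampled in time polynomial in $2^K$ and $R$.

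At the $t$-th prediction, estimate $p_\sigma(x)$ from $\lceil32\ln(4t^2/\eta)\rceil$ fresh simulations of $h^*$, and predict the majority value. By Hoeffding's inequality, the estimate is off by more than $1/8$ with conditional probability at most $\eta/(2t^2)$. With probability at least $1-\eta$ this never happens.

In that case, every example $z_m$ added to the list at a possible value $m$ of $\theta$ satisfies $\Pr[h^*(x_m)\ne y_m\mid\theta=m]\ge3/8$. Lemma 8(a) holds for every realisable list, and $3/8>\kappa$. So the list never reaches length $L$. □

Consider, for instance, a family of classes with a size parameter. Suppose the hypotheses of Theorem 9 hold with constant $u$. Suppose also that $n$, the running time of $\mathbf M$ and the time to evaluate its hypotheses are polynomial. Then the family has a randomised polynomial-time online predictor with a polynomial mistake bound.

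For clocked learners, the bound $(n+1)^{O(u)}$ is optimal up to the constant in the exponent.

**Proposition 10.** *Let $u\ge1$ and $m\ge\max\{2,u,1/\varepsilon\}$ be integers. There is a class of Littlestone dimension at least $m^u$ which a clocked learner $(\varepsilon,1/8,m^{O(1)})$-learns with at most $u$ updates.*

**Proof.** Let $X$ consist of the binary strings of length less than $m^u$. For a string $c$ of length $m^u$, put $h_c(x)=1$ iff $x1$ is a prefix of $c$. An adversary that presents successive prefixes of $c$ can choose each label freely. So the Littlestone dimension is at least $m^u$.

The learner keeps an interval of lengths, initially $\{0,\ldots,m^u-1\}$, and works in $u$ phases. In a phase it cuts the interval into $m$ equal parts. It watches them in decreasing order, each for $\lceil(um/\varepsilon)\ln(8um)\rceil$ steps. At the first positive example whose length is in the watched part, it stores the example and makes that part the current interval. It then idles until the next phase. If a phase produces no such example, it makes no further updates.

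If $x$ is the last stored point, the hypothesis is 1 exactly on those $x'$ for which $x'1$ is a prefix of $x1$. If nothing is stored, the hypothesis is 0 everywhere.

The only errors are positive examples longer than all stored points. After the last phase, each of them lies in a part that was watched without success. There are at most $um$ watches. For each, the probability that it fails although its positive examples have probability above $\varepsilon/(um)$ is at most $1/(8um)$. So the error is at most $\varepsilon$ with probability at least $7/8$. The total number of steps is $m^{O(1)}$. □

## 5 Constant Cost Functions

Let $\mathrm{upd}_{\mathcal H}(\varepsilon,\delta)$ be the infimum of all $u$ such that some learner $(\varepsilon,\delta)$-learns $\mathcal H$ with at most $u$ expected updates on every realisable distribution. The sample size may be arbitrarily large, but must not depend on the distribution. The next theorem shows that only three kinds of behaviour occur.

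**Theorem 11.** *Let $0<\varepsilon\le1/4$ and $0<\delta<1/2$.*

(a) *If $\mathrm{Ldim}(\mathcal H)<\infty$, then $\mathrm{upd}_{\mathcal H}(\varepsilon,\delta)\le\mathrm{Ldim}(\mathcal H)+1$.*

(b) *If $\mathrm{Ldim}(\mathcal H)=\infty$ and $\mathrm{VC}(\mathcal H)=d<\infty$, then*
$$\frac{1-2\delta}4\Big(\log\frac1\varepsilon-1\Big)\ \le\ \mathrm{upd}_{\mathcal H}(\varepsilon,\delta)\ \le\ O\Big(d\log\frac1{\varepsilon\delta}\Big).$$
*The lower bound also holds for clocked learners, and when updates are counted only on finitely supported distributions.*

(c) *If $\mathrm{VC}(\mathcal H)=\infty$, then $\mathrm{upd}_{\mathcal H}(\varepsilon,\delta)=\infty$.*

**Proof.** The upper bounds are Lemma 5, and (c) is Lemma 1(b). For the lower bound, consider a clocked learner with sample size $n$ and at most $u$ expected updates. Let $K=\lceil\log(1/\varepsilon)\rceil-1$. As the Littlestone dimension is infinite, Lemma 8(b) gives $\kappa\ge1/2$ for every $R$. Letting $R$ tend to infinity yields $\delta+2u/K\ge1/2$. □

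So at fixed confidence, a class that can be learnt with $o(\log(1/\varepsilon))$ updates can be learnt with a bounded number of updates. The factor $d$ in (b) is also needed in general.

**Theorem 12.** *For the class $\mathcal H$ of half-spaces in $\mathbb Q^d$ and $\varepsilon\le1/16$, one has $\mathrm{upd}_{\mathcal H}(\varepsilon,1/8)=\Theta(d\log(1/\varepsilon))$, with absolute constants.*

**Proof.** The VC dimension is $d+1$, which gives the upper bound. Suppose $\mathbf M$ $(\varepsilon,1/8,n)$-learns $\mathcal H$ with at most $u$ expected updates. Put $K=\lfloor\log(1/\varepsilon)\rfloor-3$, and fix $R$.

The half-spaces $\sum_ix_i/c_i\ge1$ with all $c_i>0$ induce arbitrary thresholds on the $d$ positive coordinate axes. On each axis, independently, generate a list of $2^{KR}$ examples by binary search, choosing every label by a fair coin. The union of the lists is realisable. Set up an independent ladder experiment for each axis. At each step, choose an axis uniformly and give $\mathbf M$ the current example of that experiment. Given the lists and ladders, the data are independent and uniform on $d2^K$ examples.

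For each axis $i$ we view $\mathbf M$ as a clocked learner $\mathbf M^i$ in the $i$-th experiment. Its seed contains the seed of $\mathbf M$, the choices of axes and the examples from the other axes. Its memory lists the steps assigned to axis $i$ at which $\mathbf M$ updated, together with their examples. From these it reconstructs the state and the hypothesis of $\mathbf M$. The expected numbers of updates of the $\mathbf M^i$ sum to at most $u$.

Let $E^{(i)}$ be the event $E$ for $\mathbf M^i$. In the $i$-th experiment, $y_\theta$ is a fair coin independent of $x_\theta$ and $h^*$. Hence $\mathbf M$ misclassifies the example $z_\theta$ of that experiment with probability at least $1/2-\Pr[E^{(i)}]$.

A hypothesis of error at most $\varepsilon$ misclassifies at most $\varepsilon d2^K\le d/8$ of these $d$ examples. So the expected fraction misclassified is at most $1/4$. Applying Lemma 7 for each fixed list and averaging gives
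$$\frac14\le\frac1d\sum_i\Pr[E^{(i)}]\le\frac{2u}{dK}+4\sqrt{\frac{\ln(n+1)}R}.$$
Letting $R$ tend to infinity gives $u\ge dK/8\ge d\log(1/\varepsilon)/40$. □

## 6 General Cost Functions

For learning from text, the strength of a price function is determined by the sets on which the prices are summable [14, Theorems 9 and 11]. For random examples, this role is taken by a larger family of sets.

**Definition 13.** A set $S\subseteq\mathbb N$ is *$f$-thin* if, for some $\lambda>0$,
$$\sum_{x\in S}2^{-\lambda(f(x)+1)}\le1. \tag{2}$$

By Kraft's inequality, this says that the members of $S$ have a prefix code with lengths $O(f(x)+1)$. Changing $S$ by a finite set does not affect thinness.

The learner for thin sets deals with cheap examples first. The following lemma bounds its cost. The proof adds weights to Pajor's method of counting shattered sets [19].

**Lemma 14.** *Let $F$ be finite, let $\lambda>0$, and let $\ell:F\to\{1,2,\ldots\}$ satisfy $\sum_{x\in F}2^{-\lambda\ell(x)}\le1$. Suppose $\mathrm{VC}(\mathcal H)\le d$. There is an online predictor on $F$ which changes its state only on mistakes and has the following property. On every realisable sequence along which $\ell$ is non-increasing, the sum of $1/\ell(x)$ over its mistakes is at most $\lambda d+2$.*

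**Proof.** Put $w(x)=2^{-\lambda\ell(x)}$. For $A\subseteq F$ let
$$\pi(A)=\prod_{x\in A}w(x)\Big/\prod_{x\in F}(1+w(x)).$$
This is a probability distribution on the subsets of $F$, and $\pi(\emptyset)\ge1/e$. For $V\subseteq\mathcal H$ and $k\ge1$ define
$$Z_k(V)=\sum_{A\subseteq F\text{ shattered by }V}\pi(A)\,2^{\lambda k|A|}.$$
For nonempty $V$, let $\Phi_k(V)=(\log Z_k(V))/k$. Then $-2\le\Phi_k(V)\le\lambda d$.

The number $Z_k(V)^{1/k}$ is the $L^k(\pi)$-norm of the function that equals $2^{\lambda|A|}$ on shattered sets and 0 elsewhere. This function does not depend on $k$. Hence $\Phi_k(V)$ is non-decreasing in $k$.

Next, if $\ell(x)=k$, then
$$Z_k(V_{x,0})+Z_k(V_{x,1})\le Z_k(V). \tag{3}$$
To see this, note that a set shattered by $V_{x,0}$ or $V_{x,1}$ omits $x$ and is shattered by $V$. If $A$ is shattered by both, then $V$ also shatters $A\cup\{x\}$. The terms for $A$ and $A\cup\{x\}$ are equal, since $w(x)2^{\lambda k}=1$.

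The predictor starts with $V=\mathcal H$. On $x$ it predicts a label $y$ maximising $Z_{\ell(x)}(V_{x,y})$, preferring 0 in a tie. After a mistake it restricts $V$ to the concepts with the true label at $x$. The set $V$ always contains the target.

By (3), a mistake with $\ell(x)=k$ lowers $\Phi_k(V)$ by at least $1/k$. Passing to a smaller $k$ does not raise $\Phi_k(V)$. The total decrease is at most $\lambda d+2$. □

Random examples do not arrive in this order. The learner can impose the order by ignoring examples, at a constant extra cost.

**Theorem 15.** *Suppose $S$ satisfies (2), $d\ge1$ and $\mathrm{VC}(\mathcal H)\le d$. For all $\varepsilon,\delta\in(0,1)$, some learner $(\varepsilon,\delta)$-learns $\mathcal H$ on $S$ with cost at most $2\lambda d+14$. Its sample size is polynomial in $d$, $\lambda$, $1/\varepsilon$ and $1/\delta$.*

**Proof.** Let the *level* $\ell(x)$ be the least power of two that is at least $f(x)+1$. Then $\sum_{x\in S}2^{-\lambda\ell(x)}\le1$, and an update on $x$ costs at most $2/\ell(x)$. Let $q$ be the bound on the number of updates in Lemma 5(b). The set $F=\{x\in S:\ell(x)\le2q\}$ is finite. On $S\setminus F$, the learner of Lemma 5(b) has cost at most 1.

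By Lemma 4, after rescaling $\varepsilon$ and $\delta$, it suffices to $(2\varepsilon,\delta)$-learn $\mathcal H$ on $F$ with cost at most $2\lambda d+13$. Put $Q=2q(\lambda d+5)$ and $\rho=\varepsilon\delta/(6Q^2)$. The learner works in two phases.

1. At each step, end this phase with probability $\rho$. Otherwise mark the level of the current example, if it is not yet marked.
2. Treat the marked levels in decreasing order, with a single run of the predictor of Lemma 14. While treating level $k$, ignore all other levels. Pass every misclassified example of level $k$ to the predictor. On a correctly classified example of level $k$, *close* the level with probability $\rho$. Closing records the current predictions on level $k$ as final and moves to the next marked level.

The learner stops when no marked level remains. On unmarked levels it predicts 0.

Marking costs at most $\sum_{j\ge0}2/2^j=4$, and the same holds for closing. Ending Phase 1 costs at most 1. By Lemma 14, the mistakes cost at most $2(\lambda d+2)$. The total is at most $2\lambda d+13$. There are at most $2q$ levels and at most $2q(\lambda d+2)$ mistakes. So $Q$ bounds both the number of levels and the number of updates.

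A level of probability $p>0$ remains unmarked with probability at most $\rho/p$, and is marked with probability at most $p/\rho$. If the predictor has conditional error above $\varepsilon$ on the current level, then the next update closes the level with probability at most $\rho/\varepsilon$. Hence each of the following events has probability at most $Q^2\rho/\varepsilon=\delta/6$:

(i) some level of probability at least $\varepsilon/Q$ remains unmarked;

(ii) some level of probability less than $\rho^2$ is marked;

(iii) some level is closed with conditional error above $\varepsilon$.

Outside (i) and (iii), the final error is at most $2\varepsilon$. Until the learner stops or (ii) occurs, each step is an update with probability at least $\rho^3$. The expected time until one of these two things happens is thus at most $Q/\rho^3$. By Markov's inequality, this time exceeds $2Q/(\delta\rho^3)$ with probability at most $\delta/2$. □

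For the converse we need finite classes on which no choice of priorities helps. We use a variant of the recursive construction by which Ben-David, Eiron and Kushilevitz [4] separated self-directed learning from the VC dimension.

**Proposition 16.** *If $S$ is not $f$-thin, then there is a class $\mathcal H\notin\mathbf{Priced}_f\mathbf{PAC}$ with $\mathrm{VC}(\mathcal H)\le3$ whose members vanish outside $S$. The cost is unbounded even for clocked learners and $\delta=1/3$.*

**Proof.** First consider the domain $\mathbb Z_3^m$. For $c\in\mathbb Z_3^m$ put $h_c(c)=0$. For $x\ne c$, let $i$ be the first position where they differ, and put $h_c(x)=1$ iff $x_i=c_i+1$. For $c\ne c'$, exactly one of $h_c(c')$ and $h_{c'}(c)$ is 1. So these concepts are distinct.

No set $A$ of four points is shattered. Let $\alpha$ be the longest common prefix of $A$. Two points $x,x'\in A$ begin with the same $\alpha a$, and some $x''\in A$ begins with $\alpha b$, where $b\ne a$. If $h_c(x)\ne h_c(x')$, then $c$ begins with $\alpha a$. This determines $h_c(x'')$.

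*Claim.* If $\varepsilon<3^{-m}$, then a clocked learner that $(\varepsilon,1/3,n)$-learns this class makes at least $m/6$ expected updates on some realisable distribution.

Choose $c$ uniformly, and label $n$ independent uniform points by $h_c$. The learner must output exactly $h_c$ with probability at least $2/3$. Fix $i\le m$, and condition on the seed, the $n$ points and $c_1\ldots c_{i-1}$. Let $I$ be the set of steps whose point begins with $c_1\ldots c_{i-1}$. The labels at all other steps are determined, and so is the run in which $I$ is skipped. Call a step in $I$ *sensitive* if its point, with at least one of the two labels, would change the state of that run.

If no step is sensitive, the output is determined, and it is wrong with conditional probability at least $2/3$. So a sensitive step exists with probability at least $1/2$.

In that case the actual run agrees with the skipping run before the first sensitive step. Let $x$ be the point at that step, and let $y$ be a label that causes an update. One of the three equally likely values of $c_i$ gives both $c_i\ne x_i$ and $h_c(x)=y$. Thus, with probability at least $1/6$, the learner updates on a point that first differs from $c$ at position $i$. Summing over $i$ proves the claim.

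Now let $j\ge1$. Every set that is not $f$-thin contains, for some $k$, at least $3^{jk}$ points with $f(x)+1=k$. Otherwise (2) would hold with $\lambda=2j+1$. Deleting finitely many points from $S$ does not make it thin. So there are pairwise disjoint sets $S_j\subseteq S$ and numbers $k_j$ such that $|S_j|=3^{jk_j}$ and $f+1=k_j$ on $S_j$.

Place a copy of the class above, with $m=jk_j$, on each $S_j$, and extend its members by 0. Let $\mathcal H$ be the union of these classes. A shattered set lies within one $S_j$, so $\mathrm{VC}(\mathcal H)\le3$. By the claim, error $\varepsilon<3^{-jk_j}$ requires expected cost at least $j/6$. □

The strongest and the weakest priced criteria can now be identified.

**Theorem 17.**

(a) *$\mathbf{Priced}_f\mathbf{PAC}=\{\mathcal H:\mathrm{VC}(\mathcal H)<\infty\}$ iff $\mathbb N$ is $f$-thin. For non-decreasing $f$, this holds iff $f(x)=\Omega(\log x)$.*

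(b) *$\mathbf{Priced}_f\mathbf{PAC}=\{\mathcal H:\mathrm{Ldim}(\mathcal H)<\infty\}$ iff $f$ is bounded.*

**Proof.** The first statement in (a) follows from Lemma 1(b), Theorem 15 and Proposition 16. For non-decreasing $f$ and $S=\mathbb N$, inequality (2) gives $(x+1)2^{-\lambda(f(x)+1)}\le1$, so $f(x)=\Omega(\log x)$. Conversely, this growth makes the sum in (2) at most 1 for large $\lambda$.

If $f$ is bounded, the cost is within a constant factor of the number of updates. The equality in (b) then follows from Lemma 5(a) and Theorem 11. If $f$ is unbounded, there is an infinite $f$-thin set $S$. The thresholds on $S$, extended by 0, have VC dimension 1 and infinite Littlestone dimension. They are priced learnable by Theorem 15, since the learner can ignore all examples outside $S$ and predict 0 there. □

The next theorem compares any two price functions.

**Theorem 18.** *For price functions $f$ and $g$, the following conditions are equivalent:*

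(a) *$\mathbf{Priced}_f\mathbf{PAC}\subseteq\mathbf{Priced}_g\mathbf{PAC}$;*

(b) *every $f$-thin set is $g$-thin;*

(c) *for some $j\ge1$, the set $G_j=\{x:f(x)+1>j(g(x)+1)\}$ is $g$-thin.*

**Proof.** (a) implies (b). Suppose $S$ is $f$-thin but not $g$-thin. Proposition 16 gives a class of finite VC dimension which vanishes outside $S$ and is not in $\mathbf{Priced}_g\mathbf{PAC}$. By Theorem 15 it is in $\mathbf{Priced}_f\mathbf{PAC}$.

(b) implies (c). Suppose no $G_j$ is $g$-thin. For each integer $j\ge1$ there are then a number $k_j$ and a set $S_j\subseteq G_j$ of $2^{jk_j}$ points on which $g+1=k_j$. Otherwise $\lambda=j+1$ would witness that $G_j$ is $g$-thin. On $S_j$ we have $f+1>jk_j$, and so
$$\sum_{x\in S_j}2^{-2(f(x)+1)}\le2^{-jk_j}\le2^{-j}.$$
Thus $\bigcup_jS_j$ is $f$-thin. It is not $g$-thin, because $\sum_{x\in S_j}2^{-\lambda(g(x)+1)}>1$ whenever $j>\lambda$.

(c) implies (a). Let $\mathcal H\in\mathbf{Priced}_f\mathbf{PAC}$. Its VC dimension is finite, so Theorem 15 learns it on $G_j$ at bounded $g$-cost. Outside $G_j$, every $g$-price is at most $j$ times the corresponding $f$-price. So the given learners have bounded expected $g$-cost there. Combine the two by Lemma 4. □

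For example, the price functions $\lfloor(\log(x+1))^a\rfloor$ give a strictly increasing hierarchy for $0<a\le1$, by condition (c). For every $a\ge1$ they give all classes of finite VC dimension.

## 7 Classes of Cost Functions

Jain, Ma and Stephan [14] showed that a class can be learnable from text for every recursive finite-one price function without being iteratively learnable. They asked whether a single learner can achieve this for all such price functions, or for all non-decreasing unbounded ones. The next theorem answers the analogous questions for random examples and arbitrary price functions. Knowledge of the prices is essential here.

**Theorem 19.**

(a) *The class of thresholds on $\mathbb N$, which has infinite Littlestone dimension, is in $\mathbf{Priced}_f\mathbf{PAC}$ for every finite-one $f$.*

(b) *One family of learners $(\mathbf M_{\varepsilon,\delta})$ witnesses $\mathcal H\in\mathbf{Priced}_f\mathbf{PAC}$ for all non-decreasing unbounded $f$ iff $\mathrm{Ldim}(\mathcal H)<\infty$. The cost bound may depend on $f$. The same equivalence holds with finite-one price functions in place of non-decreasing unbounded ones.*

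**Proof.** (a) Let $q$ be the bound of Lemma 5(b) for $d=1$, and let $F=\{x:f(x)<q\}$. This set is finite. Outside $F$, the learner of that lemma has cost at most 1. By Lemma 4, it suffices to learn on $F$ with one update.

List $F$ as $x_0>x_1>\cdots$, and put $\rho=\varepsilon\delta/2$. Start with the hypothesis 0. On a positive example $x_i$, with probability $\rho^i$, stop with the hypothesis that is 1 exactly on the points up to $x_i$.

Only positive examples can be misclassified, so we may assume that their total probability exceeds $\varepsilon$. Let $i$ be least such that the positive examples among $x_0,\ldots,x_i$ have probability above $\varepsilon$. Stopping on one of these leaves error at most $\varepsilon$. At each step such a stop has probability at least $\varepsilon\rho^i$, while all other stops together have probability at most $\rho^{i+1}$. So the final error exceeds $\varepsilon$ with probability at most $\delta/2$. The expected stopping time is at most $1/(\varepsilon\rho^{|F|})$, and Markov's inequality gives the sample size.

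(b) If the Littlestone dimension is finite, the learners of Lemma 5(a) work for all $f$. Suppose it is infinite, and consider any family in which $\mathbf M_{\varepsilon,\delta}$ $(\varepsilon,\delta)$-learns $\mathcal H$. The VC dimension is then finite. By Theorem 11(b), for each $j\ge1$ there are $\varepsilon_j$ and a finitely supported realisable $D_j$ on which $\mathbf M_{\varepsilon_j,1/4}$ makes at least $j^2$ expected updates.

Choose $b_1<b_2<\cdots$ such that $D_j$ is on $\{0,\ldots,b_j\}$, and put $f(x)=\min\{j:x\le b_j\}-1$. This function is non-decreasing and unbounded, and hence finite-one. The expected cost of $\mathbf M_{\varepsilon_j,1/4}$ on $D_j$ is at least $j$. □

## 8 Conclusions

We studied the cost of memory updates in distribution-free learning from noise-free random examples. A sufficiently accurate learner with few updates yields an online predictor by black-box simulation. As a result, boundedly many updates suffice exactly for the classes of finite Littlestone dimension. At fixed confidence, every other learnable class needs $\Theta(\log(1/\varepsilon))$ updates. For prices that depend on the datum, Kraft's inequality determines when all learnable classes have bounded cost, and it determines all inclusions between the priced criteria.

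These results do not decide the questions in [14] about texts and recursive price functions. We have also not characterised which individual classes are priced learnable for a price function strictly between the two extremes of Theorem 17. Two further questions remain: how far the bound of Theorem 9 can be improved for learners without a clock, and how many updates are needed when labels are noisy.
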